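# Uniform Consistency of the Kernel Regression Bootstrap on Average over Points and Sample Sizes, with Minimax Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the residual bootstrap for the Nadaraya–Watson estimate with equally spaced design, bandwidth $cn^{-1/5}$, a compactly supported kernel of bounded variation, and i.i.d. errors of finite variance. With only two derivatives, known consistency theorems concern one fixed regression function $\theta$ and give no rate. We show that a logarithmically oversmoothed pilot makes the bootstrap uniformly consistent when its Kolmogorov error is integrated over $x$ and averaged over $n\le N$ with weights $1/n$.

Over bounded $\theta$ with $\theta''$ in an $L^p$ ball, the average error has order at most $(\log\log N/\log N)^{1/2}$ for $p>1$ and $\log\log N/(\log N)^{1/2}$ for $p=1$. For normal errors these orders are minimax, and for $p\ge2$ and squared error the bootstrap attains the exact minimax constant. Neither average can be removed. The result extends to a logarithmic scale of classes with fewer than two derivatives, up to a sharp endpoint.

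KEYWORDS: Kernel regression, residual bootstrap, pilot bandwidth, uniform consistency, minimax rate.

## 1. INTRODUCTION

Suppose that a function $\theta$ on $[0,1]$ is observed through

$$Y_i=\theta(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1.1}$$

The estimate of Nadaraya (1964) and Watson (1964) is

$$\hat\theta_n(x:h)=\sum_i w_i(x)Y_i,\qquad w_i(x)=\frac{K((x-x_i)/h)}{\sum_jK((x-x_j)/h)}. \tag{1.2}$$

At $h=cn^{-1/5}$, the error $Z_n(x:c)=n^{2/5}(\hat\theta_n(x:h)-\theta(x))$ has bias and standard deviation of the same order. A bootstrap must reproduce both.

The main theorem of Kim (1993) states that the residual bootstrap version $Z_n^*$ has the same normal limit as $Z_n$ for almost every $x$. It assumes that $\theta$ is twice differentiable and that the second derivative of a pilot estimate converges to $\theta''$ in $L^1$. Closely related theorems are due to Härdle and Bowman (1988), and to Härdle and Marron (1991), who used an oversmoothed pilot. All of them concern a fixed $\theta$.

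Rates have been obtained from additional smoothness. Cao-Abad (1991) has the rate $n^{-2/9}$ for the wild bootstrap with four derivatives. The bias corrections of Calonico, Cattaneo and Farrell (2018) and Cavaliere et al. (2026) assume at least a Hölder continuous second derivative. When only a bound on $\theta''$ is available, uniformly valid intervals must allow for the worst-case bias (Low (1997), Armstrong and Kolesár (2020)). Hall and Horowitz (2013) ask for correct coverage only at most points $x$.

In this paper we obtain uniformity and sharp rates with no additional smoothness. Put

$$\rho_n(x)=\sup_z\big|P^*(Z_n^*(x:c)\le z)-P(Z_n(x:c)\le z)\big|,$$

$$M_{N,r}(\theta)=\frac1{\log N}\sum_{n\le N}\frac1n\,E\int_0^1\rho_n(x)^r\,dx,\qquad r=1,2. \tag{1.3}$$

This average gives equal weight to each doubling of the sample size. Section 2 recovers almost everywhere consistency, in probability, whenever $\theta'$ has bounded variation. It then bounds (1.3) uniformly over balls, and also over classes in which $Z_n$ need not have a limit. One explicit pilot serves for all the classes, whereas the usual pilot bandwidth $n^{-1/9}$ fails. Section 3 proves matching lower bounds for arbitrary methods under normal errors. To our knowledge, these are the first uniform bounds for this bootstrap that do not require more than two derivatives.

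Three known ideas enter the proofs. Bounding the total oscillation of averages across scales is familiar in ergodic theory (Jones et al. (1998), and Avigad and Rute (2015) for the use of convexity). Entropy was used by Neyman (2013) to bound the $L^1$ variation of martingales. The summability of normal approximation errors under a second moment, after truncating the variance, goes back to Friedman, Katz and Koopmans (1966).

## 2. UNIFORM CONSISTENCY OF BOOTSTRAP METHOD

Fix $c,R>0$. We write $h=h_n=cn^{-1/5}$, $T=\log N$, and $k_t(y)=k(y/t)/t$ for a kernel $k$.

**[Assumptions]**

**A.1** The $\epsilon_i$ are i.i.d. from a fixed law $F$ with mean $0$ and variance $\sigma^2\in(0,\infty)$.

**A.2** $K$ and the pilot kernel $L$ are symmetric probability densities vanishing outside $[-1,1]$. $K$ has bounded variation, and $L\in C^2(\mathbb R)$.

**A.3** $\sup|\theta|\le R$, and $\theta$ belongs to one of the following classes.

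- $\Theta_p$, $1<p\le\infty$: $\theta'$ is absolutely continuous on $[0,1]$ and $\|\theta''\|_p\le R$.
- $\Theta_1$: $\theta$ is absolutely continuous on $[0,1]$ and $\theta'$ has total variation at most $R$.
- $\Lambda_\beta$, $0\le\beta\le1$: $\theta\in L^2(\mathbb R)$ has Lipschitz constant at most $R$, and
$$\|\theta(\cdot+t)-2\theta+\theta(\cdot-t)\|_2\le Rt^2\{\log(e/t)\}^{\beta/2},\qquad 0<t\le1.$$

In every case $\theta$ has Lipschitz constant at most $3R$. Constants $C$ may depend on $c,R,K,L,F,p,\beta$, but not on $\theta,x,n,N$. Since $\rho_n\le1$, finitely many $n$ contribute only $O(1/T)$ to (1.3). We therefore take $n\ge n_0$ throughout, and write $\sum'$ for the sum over $n_0\le n\le N$.

### 2.1 Asymptotic behaviour of the estimate

Let $\Phi$ be the standard normal distribution function, and put

$$\sigma_K^2=\int t^2K(t)\,dt,\qquad \kappa=\frac{c^2\sigma_K^2}2,\qquad s^2=\frac{\sigma^2\|K\|_2^2}{c},\qquad b=\frac{\kappa}{s\sqrt{2\pi}}.$$

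The function $W(t)=2\sigma_K^{-2}\int_{|t|}^\infty(y-|t|)K(y)\,dy$ is a symmetric Lipschitz probability density supported in $[-1,1]$. Let $f=\theta''$ in the sense of distributions. For $\Theta_p$, extend $f$ by zero outside $(0,1)$. With $v_n=W_h*f$, Taylor's formula gives

$$n^{2/5}(K_h*\theta-\theta)(x)=\kappa v_n(x),\qquad x\in[h,1-h]. \tag{2.1}$$

**Proposition 1.** Under A.1–A.3 there are sequences $s_n\to s$ and $\lambda_n\to0$, not depending on $\theta$, with $\sum_n\lambda_n/n<\infty$, such that for $x\in[h,1-h]$,

$$\sup_z\Big|P(Z_n(x:c)\le z)-\Phi\Big(\frac{z-\kappa v_n(x)}{s_n}\Big)\Big|\le C(\lambda_n+n^{-3/5}).$$

**Proof.** Put $u=n^{2/5}$. If $\varphi$ has Lipschitz constant $l$ on $[x-h,x+h]$, then $y\mapsto K((x-y)/h)(\varphi(y)-\varphi(x))$ has variation at most $Clh$. Comparing Riemann sums with integrals in the numerator and denominator of (1.2), we get

$$\Big|\sum_iw_i\varphi(x_i)-K_h*\varphi(x)\Big|\le Cl/n. \tag{2.2}$$

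Hence $EZ_n=\kappa v_n(x)+O(n^{-3/5})$. Similarly, at most $Cu^2$ weights are nonzero, $\max_i w_i\le Cu^{-2}$, and

$$u^2\sum_iw_i^2=c^{-1}\|K\|_2^2\,(1+O(u^{-2})).$$

For a law $G$, define

$$V(G)=\int\min(t^2,u^2)\,dG(t),\qquad \lambda(G)=\int\min(|t|^3/u,\;u|t|)\,dG(t).$$

Suppose that $G$ has mean zero and $V(G)\ge\sigma^2/4$. We claim that for $\xi_i$ i.i.d. from $G$,

$$\sup_z\Big|P\Big(u\sum_iw_i\xi_i\le z\Big)-\Phi\Big(\frac{z}{(V(G)u^2\sum_i w_i^2)^{1/2}}\Big)\Big|\le C\lambda(G). \tag{2.3}$$

We may assume that $\lambda=\lambda(G)$ is small. Replace $\xi_i$ by $\xi_i'=\max(-u,\min(\xi_i,u))$. This changes the sum with probability at most $Cu^2P(|\xi_1|>u)\le C\lambda$. Moreover,

$$|E\xi_1'|\le\lambda/u,\qquad E\xi_1'^2=V(G),\qquad E|\xi_1'|^3\le u\lambda.$$

The truncated sum therefore has mean $O(\lambda)$, the variance in (2.3) up to a factor $1+O(\lambda)$, and Lyapunov ratio $O(\lambda)$. The Berry–Esseen theorem for independent summands gives (2.3).

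Take $G=F$, $\lambda_n=\lambda(F)$ and $s_n^2=V(F)\|K\|_2^2/c$. Dominated convergence gives $s_n\to s$ and $\lambda_n\to0$. Finally, $\sum_nn^{-1}\min(|t|^3n^{-2/5},n^{2/5}|t|)\le Ct^2$ for every $t$, so $\sum_n\lambda_n/n\le C\sigma^2$. ∎

### 2.2 Resampling procedure

Let $\bar Y$ equal $Y_i$ on $(x_{i-1},x_i]$ and zero outside $(0,1]$. Our pilot is

$$\tilde\theta_n=L_g*\bar Y,\qquad g=g_n=\Big(\frac{\log n\,\log\log n}{n}\Big)^{1/5}. \tag{2.4}$$

Center the residuals $Y_i-\tilde\theta_n(x_i)$, call the results $\hat\epsilon_i$, and let $\hat F_n$ be their empirical law. Draw $\epsilon_i^*$ independently from $\hat F_n$, and put

$$Y_i^*=\tilde\theta_n(x_i)+\epsilon_i^*,\qquad Z_n^*(x:c)=n^{2/5}\Big(\sum_iw_i(x)Y_i^*-\tilde\theta_n(x)\Big).$$

Write $I_n=[2g,1-2g]$ and $e_n=\lambda_n+g^{1/2}$. The next lemma holds for any pilot bandwidth with $h\le g\to0$.

**Lemma 1.** Under A.1–A.3, for $x\in I_n$ there is a random variable $\zeta_n(x)$ with $E\zeta_n(x)^2\le C/(ng^5)$ such that

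$$E\sup_z\Big|P^*(Z_n^*\le z)-\Phi\Big(\frac{z-\kappa L_g*v_n(x)-\zeta_n(x)}{s_n}\Big)\Big|\le Ce_n.$$

**Proof.** The bootstrap mean is $B(\tilde\theta_n)$, where $B(\varphi)=u(\sum_i w_i\varphi(x_i)-\varphi(x))$. Define the step functions $\bar\theta$ and $\bar\epsilon$ in the same way as $\bar Y$. Near $x$,

$$\tilde\theta_n=L_g*\theta+L_g*(\bar\theta-\theta)+L_g*\bar\epsilon.$$

By (2.1) and (2.2), $B(L_g*\theta)=\kappa L_g*v_n(x)+O(n^{-3/5})$. Also, (2.2) gives $\sum_i w_i(x_i-x)=O(1/n)$, so Taylor's formula yields

$$|B(\varphi)|\le Cu|\varphi'(x)|/n+uh\int_{x-h}^{x+h}|\varphi''|.$$

Since $|\bar\theta-\theta|\le 3R/n$ on $(0,1]$, the second component of the pilot contributes $O(1/(ng^2))=O(n^{-3/5})$. The first two derivatives of $L_g*\bar\epsilon$ have mean zero and variances at most $C/(ng^3)$ and $C/(ng^5)$. Thus $\zeta_n=B(L_g*\bar\epsilon)$ has the stated bound.

It remains to treat the centered sum. Put $\Delta^2=n^{-1}\sum_i(\hat\epsilon_i-\epsilon_i)^2$. The pilot has variance $O(1/(ng))$. Its bias is bounded, and is $O(g)$ outside boundary strips of length $O(g)$. Hence $E\Delta^2\le Cg$.

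The integrand defining $\lambda$ increases with $|t|$, is at most $t^2$, and grows by a factor at most $8$ when $t$ is doubled. Therefore

$$E\lambda(\hat F_n)\le8\lambda_n+8E\Delta^2\le Ce_n.$$

Let $F_n$ be the empirical law of the true errors. The triangle inequality in $\ell^2$ gives $|V(\hat F_n)^{1/2}-V(F_n)^{1/2}|\le\Delta$, while $\operatorname{Var}V(F_n)\le u^2\sigma^2/n=\sigma^2n^{-1/5}$. Consequently

$$E|V(\hat F_n)^{1/2}-V(F)^{1/2}|\le Cg^{1/2}.$$

In particular, $P(V(\hat F_n)<\sigma^2/4)\le Cg^{1/2}$. Off this event, apply (2.3) to $\hat F_n$ and replace $V(\hat F_n)$ by $V(F)$. ∎

Put $D_n=v_n-L_g*v_n$ and $b_n=\kappa/(s_n\sqrt{2\pi})$, so that $b_n\to b$. Proposition 1 and Lemma 1 give, for $x\in I_n$,

$$\rho_n(x)\le\min\{1,b_n|D_n(x)|\}+C|\zeta_n(x)|+\eta_n(x), \tag{2.5}$$

where $0\le\eta_n\le2$ and $E\eta_n\le Ce_n$. For the bandwidth (2.4), $\sum_n e_n/n<\infty$.

### 2.3 Consistency and rates

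The term $D_n$ is the part of the curvature lying between the scales $h$ and $g$. It can be large for any given $n$. The next two lemmas show that it cannot be large for many $n$.

**Lemma 2.** Uniformly over $\Theta_2$,
$$\sum\nolimits' n^{-1}\|D_n\|_2^2\le(1+o(1))R^2\log T.$$
Uniformly over $\Lambda_\beta$, the same sum is at most $CT^\beta\log T$.

**Proof.** Write $\mathcal F$ for the Fourier transform. By Plancherel's theorem, the sum equals $(2\pi)^{-1}\int|\mathcal Ff|^2S_N$, where

$$S_N(\omega)=\sum\nolimits' n^{-1}\,\mathcal FW(h_n\omega)^2\{1-\mathcal FL(g_n\omega)\}^2.$$

Put $\chi(t)=\min(|t|,1/|t|)$. Both transforms are bounded by $\min(1,C/|t|)$, and $|1-\mathcal FL(t)|\le C|t|$. So the coefficient of $1/n$ is at most

$$1\{h_n|\omega|\le1<g_n|\omega|\}+C\chi(h_n\omega)+C\chi(g_n\omega).$$

The sequences $n^{1/10}h_n$ and $n^{1/10}g_n$ decrease for $n\ge n_0$. Hence the last two terms contribute $O(1)$, uniformly in $\omega$. The indicator forces $c^5|\omega|^5\le n<|\omega|^5T\log T$. Thus

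$$S_N(\omega)\le\log(T\log T)+C,$$

which proves the first assertion.

For $\theta\in\Lambda_\beta$, Plancherel's theorem applied to the second difference gives

$$\int_{|\omega|\le1/t}|\mathcal Ff|^2\le C\{\log(e/t)\}^\beta.$$

We also have $S_N(\omega)\le C(h_N\omega)^{-2}$. Use the first bound for $S_N$ on $|\omega|\le1/h_N$, and the second on the dyadic shells beyond it. ∎

**Lemma 3.** Uniformly over $\Theta_p$,

$$\sum\nolimits' \frac1n\int_0^1\min(1,|D_n|)\,dx\le\begin{cases}C(T\log T)^{1/2},&1<p\le\infty,\\ CT^{1/2}\log T,&p=1.\end{cases}$$

**Proof.** By splitting $f$ into positive and negative parts, we may assume that $f\ge0$. Its mass is at most $R$. Define a convex function on $[0,\infty)$ by

$$\Gamma(0)=0,\qquad\Gamma'(y)=\log(1+\min(y,T)),$$

and put $H(t)=\int\Gamma(W_t*f)$. By Jensen's inequality, convolution with a probability measure cannot increase $\int\Gamma(\cdot)$. Hence $0\le H\le H_0$, where we can take $H_0=R\log(1+T)$ for $p=1$, and $H_0=\int f\log(1+f)\le C$ for $p>1$.

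Let

$$J(y,y')=\tfrac12\Gamma(y)+\tfrac12\Gamma(y')-\Gamma\big(\tfrac12(y+y')\big)\ge0.$$

Write $v=v_n$ and $v'=L_g*v_n$. Then $(v+v')/2=\nu*f$ for a probability measure $\nu$ on $[-2g,2g]$. With $t=T^2h$, two applications of Jensen's inequality give

$$\int J(v,v')\le H(h)-\int\Gamma(\nu*f)\le H(h)-\int\Gamma(W_t*\nu*f).$$

Now $\|W_t*\nu-W_t\|_1\le Cg/t\le CT^{-3/2}$, and $\Gamma$ has Lipschitz constant $\log(1+T)$. Therefore

$$\int J(v,v')\le H(h_n)-H(T^2h_n)+CT^{-3/2}\log T. \tag{2.6}$$

Since $|H(t)-H(t')|\le C\log T\,|\log(t/t')|$, we may replace $\sum' n^{-1}$ by an integral in $\log n$ at a cost $O(\log T)$. Multiplying $h_n$ by $T^2$ shifts $\log n$ by $10\log T$. The integral of the difference in (2.6) thus telescopes to at most $10H_0\log T$, and

$$\sum\nolimits' n^{-1}\int J(v_n,L_g*v_n)\le C(1+H_0)\log T. \tag{2.7}$$

The set where $\max(v,v')>T$ has measure at most $2R/T$. Elsewhere, the formula $\Gamma''(y)=1/(1+y)$ gives $(v-v')^2\le8(1+v+v')J(v,v')$. By the Cauchy–Schwarz inequality,

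$$\int_0^1\min(1,|D_n|)\le\frac{2R}T+\Big(8(1+2R)\int J(v,v')\Big)^{1/2}.$$

Sum with weights $1/n$, and use Cauchy–Schwarz again together with (2.7). ∎

Define the rates $r_N(\Theta)$ as follows.

| Class $\Theta$ | $r_N(\Theta)$ |
|---|---|
| $\Theta_p$, $1<p\le\infty$ | $(\log\log N/\log N)^{1/2}$ |
| $\Theta_1$ | $\log\log N/(\log N)^{1/2}$ |
| $\Lambda_\beta$, $0\le\beta<1$ | $\{\log\log N/(\log N)^{1-\beta}\}^{1/2}$ |

**Theorem 1.** Assume A.1 and A.2, and use the pilot (2.4).

(a) Let $\theta\in\Theta_1$. For almost every $x$, $Z_n(x:c)$ converges in law to $N(\kappa\theta''(x),s^2)$ and $\rho_n(x)\to0$ in probability. Here $\theta''(x)$ is the almost everywhere derivative of $\theta'$.

(b) For each class $\Theta$ in the table,
$$\sup_{\theta\in\Theta}M_{N,1}(\theta)\le Cr_N(\Theta).$$

(c) For $2\le p\le\infty$,
$$\sup_{\theta\in\Theta_p}M_{N,2}(\theta)\le(1+o(1))\,\frac{c^5\sigma_K^4R^2}{8\pi\sigma^2\|K\|_2^2}\,\frac{\log\log N}{\log N}. \tag{2.8}$$

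**Proof.** (a) At almost every $x$, the measure $f-\theta''(x)\,dy$ has total variation $o(t)$ on $[x-t,x+t]$. The probability densities $W_h$ and $L_g*W_h$ are bounded by $C/t$ and supported in $[-2t,2t]$, with $t=h$ and $t=g$ respectively. So $v_n(x)$ and $L_g*v_n(x)$ both tend to $\theta''(x)$. Apply Proposition 1 and (2.5).

(b) The boundary strips and the terms $\eta_n$ contribute $O(1/T)$ to (1.3). The terms $\zeta_n$ contribute $O(T^{-1/2})$. For the remaining term in (2.5), use Lemma 3 on $\Theta_p$. On $\Lambda_\beta$, use Lemma 2 and the Cauchy–Schwarz inequality.

(c) Fix $\varepsilon>0$. For large $n$ and $x\in I_n$, (2.5) gives

$$E\rho_n(x)^2\le(1+\varepsilon)b^2D_n(x)^2+C_\varepsilon\{(\log n\log\log n)^{-1}+e_n\}.$$

The sum of the last term with weights $1/n$ is $O(\log\log T)=o(\log T)$. Since $\Theta_p\subset\Theta_2$, Lemma 2 bounds the supremum by $(1+\varepsilon+o(1))b^2R^2\log T/T$. The constant in (2.8) is $b^2R^2$. ∎

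Theorem 1 yields confidence intervals that do not require knowledge of $R$, $p$ or $\beta$. Let $z_t^*$ be the $t$-quantile of $Z_n^*(x:c)$. For $0<a<1/2$, put

$$\mathcal I_n(x)=[\hat\theta_n(x:h)-n^{-2/5}z^*_{1-a},\ \hat\theta_n(x:h)-n^{-2/5}z^*_a].$$

**Corollary 1.** Under the assumptions of Theorem 1, for each class $\Theta$ in the table and large $N$,

$$\sup_{\theta\in\Theta}\frac1{\log N}\sum_{n\le N}\frac1n\int_0^1\big|P(\theta(x)\in\mathcal I_n(x))-(1-2a)\big|\,dx\le Cr_N(\Theta)^{1/2}.$$

**Proof.** Let $G$ be the normal distribution function in Proposition 1, and let $0<\varepsilon<a$. If the bootstrap distribution function is uniformly within $\varepsilon$ of $G$, then $|G(z_t^*)-t|\le\varepsilon$ for $t=a,1-a$. By Markov's inequality and Proposition 1, the coverage error at $x\in I_n$ is at most $2\varepsilon+C(E\rho_n(x)+e_n)/\varepsilon$. Average, and take $\varepsilon=r_N(\Theta)^{1/2}$. ∎

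**Remark 1.** No pilot bandwidth $g=n^{-\gamma}$ with $0<\gamma<1/5$ is uniformly consistent in the sense of (1.3). Choose $\gamma<\gamma'<1/5$ and $5\gamma'<\gamma''<1$. Let $\omega=N^{\gamma'}$ and $\theta(x)=R\omega^{-2}\cos\omega x$, which lies in $\Theta_\infty$.

Uniformly for $N^{\gamma''}\le n\le N$, we have $h\omega\to0$ and $g\omega\to\infty$. Hence $v_n(x)=-R\cos\omega x+o(1)$ and $L_g*v_n(x)=o(1)$ on $I_n$. By Proposition 1 and Lemma 1, $M_{N,1}(\theta)$ stays bounded away from zero.

**Remark 2.** Part (b) covers functions for which $Z_n$ has no limit law. For $0<\beta<1$, take

$$\sum_{j\ge1}j^{(\beta-1)/2}4^{-j}\cos(2^jx),$$

multiplied by a small smooth cutoff that is a nonzero constant near $[0,1]$. Splitting the series at $2^j\approx1/t$ shows that this function lies in $\Lambda_\beta$.

Up to a bounded term, $v_n(x)$ is a fixed nonzero multiple of $\sum_{2^j\le1/h}j^{(\beta-1)/2}\cos(2^jx)$. A lacunary series whose coefficients are not square summable has unbounded partial sums almost everywhere (Zygmund (1959), Chapter V, §6). Thus $Z_n(x:c)$ is not even tight, for almost every $x$.

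## 3. COMPARISON WITH ARBITRARY METHODS

In this section the errors are $N(0,\sigma^2)$. A *method* is any measurable rule that produces, from the sample of size $n$, an estimate $\hat G_n(x,\cdot)$ of the distribution function of $Z_n(x:c)$. It may be randomized and may depend on $N$, $\sigma$ and the class. We define $\rho_n$ and $M_{N,r}$ with $\hat G_n$ in place of the bootstrap distribution function.

Put

$$\rho_n^\circ(x)=\sup_z|\hat G_n(x,z)-\Phi((z-\kappa v_n(x))/s)|.$$

Now $Z_n$ is exactly normal, and its mean and variance were computed in the proof of Proposition 1. So for $x\in[h,1-h]$ and $r=1,2$,

$$\rho_n(x)^r\ge\rho_n^\circ(x)^r-Cn^{-3/5}. \tag{3.1}$$

### 3.1 Random regression functions

For an interval $Q\subset[0,1]$, let $\psi_Q$ equal $1$ on its two outer quarters, $-1$ on its two inner quarters, and $0$ elsewhere. Then $\Psi_Q(y)=\int_0^y(y-t)\psi_Q(t)\,dt$ vanishes outside $Q$, and

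$$0\le\Psi_Q\le|Q|^2/16,\qquad\int\Psi_Q=|Q|^3/32.$$

The *cells of level $i$* are the intervals $[l4^{-i},(l+1)4^{-i})$ in $[0,1)$. Give each cell an independent fair sign $\xi_Q$. Put $q=5\log4$ and $\ell=\lfloor T/q\rfloor$. Starting from a constant $X_0$, define

$$X_{i+1}=X_i+\alpha(X_i)\sum_{Q\text{ of level }i}\xi_Q\psi_Q,\qquad\theta(y)=\int_0^y(y-t)X_\ell(t)\,dt. \tag{3.2}$$

We use three priors, with $\delta>0$ and, in the first two, $\delta<1$.

- **P1:** $X_0=0$ and $\alpha(X)=\delta(R-|X|)$. Then $|X_i|<R$, so $\theta\in\Theta_\infty$.
- **P2:** $X_0=R$ and $\alpha(X)=\delta X$. Then $X_i>0$ and $\int X_i=R$, so $\theta\in\Theta_1$.
- **P3:** $X_0=0$ and $\alpha(X)=\delta$.

In each case $X_i$ is constant on cells of level $i$, and

$$1-\delta\le\alpha(X_{i+1})/\alpha(X_i)\le1+\delta. \tag{3.3}$$

For fixed $x$, $X_i(x)$ is a martingale driven by independent fair signs, and its law does not depend on $x$. Write $\alpha_i=\alpha(X_i(x))$.

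Under P3 with $\delta=(R/5)T^{(\beta-1)/2}$, we have $\theta\in\Lambda_\beta$ for $0\le\beta\le1$. Indeed, $\theta$ is supported in $[0,1]$, and both $|\theta|$ and $|\theta'|$ are at most $\delta$. Given $t$, choose $i$ with $4^{-i}\le t<4^{1-i}$, and put $i'=\min(i,\ell)$. By orthogonality, $\|X_{i'}\|_2=\delta\sqrt{i'}$. The levels from $i'$ onward change $\theta$ by at most $\delta t^2$. Hence the second difference has $L^2$ norm at most

$$\delta t^2(\sqrt{i'}+4)\le Rt^2\{\log(e/t)\}^{\beta/2}.$$

**Lemma 4.** Fix $0<\gamma<1$, and put $m=\lfloor\gamma\log T/q\rfloor$ and $k=\ell-m$. Suppose that $\delta=\delta_N$ and $\tau=\tau_N>0$ satisfy $\delta m^2\to0$ and $\tau^2T^\gamma\to0$. Under each of the three priors, uniformly over all methods and for $r=1,2$, the prior mean of $M_{N,r}$ is at least

$$(1-o(1))\,\frac qT\,b^rm^{r/2}E|Z|^r\sum_{j=0}^{k-1}E[\alpha_j^r;\ \alpha_j\le\tau]-\frac CT,$$

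where $Z$ is standard normal.

**Proof.** Fix $j<k$ and a sample size with

$$4^{5(j+m)}\le n<4^{5(j+m+1)}. \tag{3.4}$$

These blocks of sample sizes are disjoint and lie below $N$, and each has $\sum1/n\ge q$.

Put $m_0=\lfloor m^{1/4}\rfloor$ and $j'=j+m-m_0$. Consider points $x$ for which $[x-h,x+h]$ lies in one cell of level $j'$. The other points have measure at most $2c4^{-m_0}=o(1)$.

Let $Q$ be the cell of level $j$ containing $x$. Condition on all signs except those of $Q$ and its subcells. This fixes $X_j(x)$ and $a=\alpha_j$. Suppose that $a\le\tau$. All estimates below are uniform in $j$, $n$, $x$ and the conditioning.

*The target.* We have $W_h*X_{j'}(x)=X_{j'}(x)$. By (3.3),

$$X_{j'}(x)-X_j(x)=a\{S+O(\delta m^2)\},$$

where $S$ is a sum of $m-m_0$ independent fair signs. For $i\ge j'$, the increment $X_{i+1}-X_i$ is bounded on $Q$ by $a(1+\delta)^{i-j}$ and has mean zero on each cell of level $i$. Its contribution to $v_n(x)$ is therefore at most

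$$Ca(1+\delta)^{i-j}\min(1,4^{-i}/h).$$

Summing over $i\ge j'$ gives

$$v_n(x)-X_j(x)=a\{S+O(m_0)\}. \tag{3.5}$$

Define

$$U=\frac{\frac12-\Phi(\kappa(X_j(x)-v_n(x))/s)}{ba\sqrt m},\qquad\hat U=\frac{\frac12-\hat G_n(x,\kappa X_j(x))}{ba\sqrt m}.$$

Then $\rho_n^\circ(x)\ge ba\sqrt m\,|\hat U-U|$. Since $a\le\tau=o(T^{-\gamma/2})$, expanding $\Phi$ at zero and using (3.5) gives $U=S/\sqrt m+o(1)$. Thus $U$ is asymptotically standard normal.

*The data.* The free signs affect $\theta$ only on $Q$. The terms of $\theta$ that carry them have sum bounded by $Ca4^{-2j}$. Deleting these terms shifts the mean vector of the data by squared length at most

$$Ca^2n4^{-5j}\le C\tau^2T^\gamma=o(1).$$

So for every choice of the free signs, the law of the data is within $o(1)$, in total variation, of one law that does not depend on them. Under that law, $\hat U$ is independent of $U$. For fixed $A>0$ it follows that

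$$E\min(A,|\hat U-U|^r)\ge\inf_yE\min(A,|y-U|^r)-o(1)=E\min(A,|Z|^r)-o(1).$$

The last step holds because these loss functions are uniformly bounded and Lipschitz, and the normal density is symmetric and unimodal.

Letting $A\to\infty$ bounds the conditional mean of $\rho_n^\circ(x)^r$ below by $(1-o(1))(ba\sqrt m)^rE|Z|^r$. Average over the conditioning, integrate over $x$, sum over the blocks (3.4), and apply (3.1). ∎

### 3.2 Minimax results

**Theorem 2.** Assume A.2 and normal errors. Infima below are over all methods.

(a) For each class $\Theta$ in the table of Section 2.3,
$$\liminf_{N\to\infty}\ r_N(\Theta)^{-1}\inf\sup_{\theta\in\Theta}M_{N,1}(\theta)>0.$$

(b) For $2\le p\le\infty$,
$$\lim_{N\to\infty}\frac{\log N}{\log\log N}\,\inf\sup_{\theta\in\Theta_p}M_{N,2}(\theta)=\frac{c^5\sigma_K^4R^2}{8\pi\sigma^2\|K\|_2^2}.$$

Hence the bootstrap of Section 2.2 attains all the minimax orders in (a) and the minimax constant in (b).

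**Proof.** We apply Lemma 4 four times. Note that $k\sim T/q$, $m\sim\gamma\log T/q$ and $q>6$.

*Part (a), $p>1$.* Use P1 with $\delta=T^{-1/2}$, $\tau=R\delta$ and $\gamma=1/2$. For $j<k$, we have $EX_j^2\le j\delta^2R^2\le R^2/4$, so $E\alpha_j\ge\delta R/2$. The lower bound has order $\delta\sqrt m\asymp(\log T/T)^{1/2}$. It applies to every $\Theta_p$, since $\Theta_\infty\subset\Theta_p$.

*Part (a), $p=1$.* Use P2 with $\delta^2=\log T/T$, $\tau=\delta T^{1/4}$ and $\gamma=1/4$. Here $EX_j=R$ and $EX_j^2=R^2(1+\delta^2)^j\le R^2T^{1/q}$. Hence

$$E[X_j;\ X_j>T^{1/4}]\le R^2T^{1/q-1/4}\to0.$$

So $E[\alpha_j;\alpha_j\le\tau]\ge\delta R/2$ for large $N$. The lower bound has order $\delta\sqrt m\asymp T^{-1/2}\log T$.

*Part (a), $\Lambda_\beta$.* Use P3 with $\tau=\delta=(R/5)T^{(\beta-1)/2}$ and $\gamma=(1-\beta)/2$. The lower bound again has order $\delta\sqrt m$, which is the required rate.

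*Part (b).* Use P1 with $\delta^2=\log T/T$, $\tau=R\delta$ and any $\gamma<1$. Given $X_j$, the variable $R-|X_{j+1}|$ is at most $(R-|X_j|)(1\pm\delta)$, with the two signs equally likely. Therefore

$$E(R-|X_k|)^{1/2}\le R^{1/2}(1-\delta^2/8)^k\to0.$$

By orthogonality of martingale increments, $\sum_{j<k}E\alpha_j^2=EX_k^2\to R^2$. Lemma 4 gives the lower bound $(\gamma-o(1))b^2R^2\log T/T$. Let $\gamma\uparrow1$, and combine this with Theorem 1(c). ∎

### 3.3 Limits of uniform consistency

We finally show that both averages in (1.3), and the restriction $\beta<1$, are necessary.

**Proposition 2.** Assume A.2 and normal errors. Each of the following quantities has a positive lower limit as $n$ or $N$ tends to infinity.

(a) $\displaystyle\inf\sup_{\theta\in\Theta_\infty}E\int_0^1\rho_n(x)\,dx$.

(b) $\displaystyle\inf\sup_{\theta\in\Theta_\infty}\frac1{\log N}\sum_{n\le N}\frac{E\rho_n(x)}n$, for any fixed $x\in(0,1)$.

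(c) $\displaystyle\inf\sup_{\theta\in\Lambda_1}M_{N,1}(\theta)$.

**Proof.** Since $K$ is a symmetric density of bounded variation, it is bounded below by a positive constant on some $[t_1,t_2]\subset(0,1)$.

Suppose that under a prior $\theta=\theta_0+\xi\delta\Psi_Q$, where $\delta>0$ is fixed and $\xi$ is a fair sign independent of $\theta_0$. Suppose also that $x\in[h,1-h]$, $Q\subset x+h[t_1,t_2]$ and $|Q|\ge c_1h$ for a fixed $c_1>0$.

By (2.1), reversing $\xi$ changes $\kappa v_n(x)$ by $2\delta n^{2/5}K_h*\Psi_Q(x)$, which is bounded away from zero. It shifts the mean vector of the data by squared length at most $Cnh^5=Cc^5$. The two normal laws of the data therefore have overlap bounded away from zero. By the triangle inequality and (3.1), the prior mean of $E\rho_n(x)$ is bounded away from zero for large $n$.

For (a), partition $[0,1]$ into equal intervals of length between $(t_2-t_1)h/4$ and $(t_2-t_1)h/2$, and take $\theta=R\sum_Q\xi_Q\Psi_Q$. Every $x\in[h,1-h]$ then has a suitable $Q$.

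For (b), take the same sum over the intervals $Q_i=x+(1-x)[d^{i+1},d^i)$, $i\ge0$, where $d=(t_1/t_2)^{1/2}$. Every large $n$ then has a suitable $Q_i$.

For (c), use P3 with $\delta=R/5$. For a small constant $c_2>0$, a suitable cell of level below $\ell$ exists for all large $n\le c_2N$ and all $x\in[h,1-h]$. ∎

## 4. CONCLUSION

Two derivatives and a finite error variance suffice for uniform consistency of the residual bootstrap, on average over evaluation points and sample sizes. The pilot should oversmooth only by a logarithmic factor. The choice (2.4) uses no knowledge of the class, attains the minimax order on every $\Theta_p$ and on every $\Lambda_\beta$ with $\beta<1$, and attains the minimax constant for squared error when $p\ge2$.

The rates are slow, and the exceptional points and sample sizes depend on $\theta$. Section 3 shows that, already for normal errors, no method avoids either feature. We have not determined the minimax constants for $M_{N,1}$, and we do not claim that the coverage rate in Corollary 1 is sharp.
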